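# The Absolute Value Generates All Lipschitz Definable Functions with Bounded Weights and Linear Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we ask whether the infinite suprema that occur in nonsmooth difference-of-convex (DC) minimization can be assembled from maxima of two terms. We prove that every Lipschitz function on $\mathbb{R}^n$ that is semialgebraic, or definable in any o-minimal expansion of the real field, is a limit of expressions formed from affine functions by sums and at most $3n-2$ nested absolute values, with bounded total weight. The number of terms is unrestricted, and the weight bound is uniform over every definable family of 1-Lipschitz functions. The linear order is optimal: for each $n\ge2$ we construct a Lipschitz convex semialgebraic function that needs exactly $n$ levels. In contrast, three levels suffice for every finite maximum of affine functions, in every dimension. For $n\ge5$ the conclusion is strictly stronger than being DC, since some Lipschitz convex functions have no such representation at any depth. As a consequence, seminorm estimates for the absolute value that are stable under pointwise limits extend to all Lipschitz definable functions.

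**Keywords:** nonsmooth DC program, infinite supremum, o-minimal structure, path norm, depth separation, D-stationary point

**AMS subject classifications:** 90C26, 26B25, 26B40, 03C64, 68T07

## 1 Introduction

Many nonsmooth optimization problems are posed as DC programs of the form

$$\min_{x\in\mathbb{R}^n} F(x):=f(x)-g(x),\qquad g(x):=\max_{y\in\mathcal Y}\psi(x,y),\tag{1.1}$$

where $f$ is convex, $\mathcal Y$ is compact, and each $\psi(\cdot,y)$ is smooth and convex. For finite $\mathcal Y$, Pang, Razaviyayn and Alvarado [15] showed how to reach directional-stationary (D-stationary) points through convex subproblems. Lu, Zhou and Sun [12] introduced the stronger $(\alpha,\eta)$-D-stationarity and allowed $\mathcal Y$ to be infinite. Their subproblem is then nonconvex, and they solve it only for special data.

This gap raises a structural question. Is an infinite supremum a new operation, or can it be assembled from maxima of two terms, that is, from absolute values?

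Approximation alone does not answer this, because every continuous function is a limit of piecewise affine ones. To carry estimates to the limit, one must control how the approximants are built. For example, the basic rule of DC calculus,

$$|p-q|=2\max\{p,q\}-(p+q),\tag{1.2}$$

produces convex components whose size depends on the nesting depth and the coefficients of an expression. These two quantities are the subject of this paper.

**Definition 1.** A *network of depth* $0$ is an affine function $h(x)=\langle a,x\rangle+b$, and its *weight* is $w(h)=\|a\|$. A *network of depth* $k+1$ is an expression

$$h=h_0+\sum_{i=1}^m\sigma_i|h_i|,\qquad \sigma_i\in\{-1,1\},$$

where $m$ is arbitrary and the $h_i$ are networks of depth $k$. Its weight is $\sum_{i=0}^m w(h_i)$.

For a function $F$ on $B\subseteq\mathbb{R}^n$, let $\|F\|_{k,B}\in[0,\infty]$ be the infimum of all $W$ such that $F$ is the pointwise limit on $B$ of a sequence of networks of depth $k$ and weight at most $W$. We omit $B$ when $B=\mathbb{R}^n$. The *depth of* $F$ is the least $k$ with $\|F\|_k<\infty$.

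We prove three results.

1. Every finite maximum of affine functions has depth at most $3$, whatever the dimension and the number of pieces (Theorem 1).
2. Every Lipschitz definable function on $\mathbb{R}^n$ has depth at most $3n-2$ (Theorem 2). No convexity is assumed.
3. For each $n\ge2$, some Lipschitz convex semialgebraic function on $\mathbb{R}^n$ has depth exactly $n$ (Theorem 3).

So a Lipschitz definable supremum can always be assembled from maxima of two terms. Unlike a finite maximum of affine functions, however, it may require a number of levels proportional to the dimension. Convexity cannot replace definability in the second result (Proposition 1).

The closest earlier work comes from two areas. In DC analysis, Hartman [9] established stability under composition, and Veselý and Zajíček [19] proved that a continuous selection of finitely many DC functions is DC. Nouiehed, Pang and Razaviyayn [13] showed that many functions in optimization and statistics are DC. The univariate semialgebraic case of Theorem 2 is essentially observed by Kong and Lewis [10].

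In learning theory, Definition 1 is a version of the path norm of infinitely wide ReLU networks, with biases not counted. Depth one goes back to Barron [3], and the deeper spaces were developed by E and Wojtowytsch [7]. The separations we know of for bounded norm and unlimited width distinguish one hidden layer from two [8, 14, 16]. Theorem 3 separates every level from the next. For exact representation of piecewise affine functions by *finite* networks, the constructions in [1, 2] use depth logarithmic in $n$. Theorem 1 concerns limits and does not improve those bounds.

Our results are structural. The weight bounds are not explicit, and we do not obtain an efficient algorithm for (1.1).

Section 2 collects the tools. Sections 3 and 4 prove the upper bounds for finite suprema and for definable functions. Section 5 contains the lower bounds, Section 6 the consequences, and Section 7 some open questions.

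### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbb B$ for the open unit ball, $e_i$ for the coordinate vectors, and $t_+=\max\{t,0\}$. The letter $C$ denotes constants that may change from line to line.

We fix an o-minimal expansion of the real field, and *definable* refers to it, with parameters. The reader may take this to mean semialgebraic. A family $\{F_a\}$ is definable if $(a,x)\mapsto F_a(x)$ is. We use the standard facts in [18]: $C^2$ cell decomposition, uniform finiteness, monotonicity and definable choice.

An $L$-Lipschitz function $\xi$ on a set $\Delta$ has the $L$-Lipschitz *McShane extension* $x\mapsto\inf_{x'\in\Delta}\{\xi(x')+L\|x-x'\|\}$. This operation preserves definability of families.

## 2 Preliminaries

In this section we record the elementary properties of Definition 1 and the geometric result that we need.

**Lemma 1.** *The following statements hold.*

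*(i) $\|\cdot\|_{k,B}$ is an extended-valued seminorm that vanishes on constants, is nondecreasing in $B$, and bounds the Lipschitz constant on $B$. Also, $\|F\circ A\|_k\le\|A\|\,\|F\|_k$ for linear $A$.*

*(ii) Each of $F$, $|F|$ and $F_+$ has $\|\cdot\|_{k+1,B}$ at most $\|F\|_{k,B}$.*

*(iii) $\|\cdot\|_{k,B}$ is lower semicontinuous under pointwise limits of sequences, and $\|F\|_k=\sup_{R>0}\|F(R\,\cdot)/R\|_{k,\mathbb B}$.*

*(iv) Let $\mu$ be a signed measure. Suppose that $\omega\mapsto F_\omega(x)$ is integrable for each $x\in B$, and that $\|F_\omega\|_{k,B}\le c(\omega)$ with $c$ positive and integrable. Then $\|\int F_\omega\,d\mu\|_{k,B}\le\int c\,d|\mu|$.*

*Proof.* A network of weight $W$ is $W$-Lipschitz, and (i) and (ii) follow from the definition. Networks of bounded weight that converge on a dense subset of $B$ therefore converge on all of $B$. A diagonal argument over a countable dense subset gives (iii), since $h\mapsto Rh(\cdot/R)$ preserves weight.

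For (iv), absorb the sign of $\mu$ and the factor $c$, so that $\mu$ is a probability measure and $c$ is constant. By the strong law of large numbers, some sequence of averages of the $F_\omega$ converges to the integral on a countable dense subset, and hence on $B$. Now apply (i) and (iii). □

A bounded *regular $M$-cell* in $\mathbb{R}$ is a bounded open interval. In $\mathbb{R}^n$ it is a bounded set

$$\Omega=\{(x,t):x\in\Delta,\ \beta_1(x)<t<\beta_2(x)\},\tag{2.1}$$

where $\Delta$ is such a cell in $\mathbb{R}^{n-1}$, and $\beta_1<\beta_2$ are definable $C^1$ functions whose partial derivatives are bounded by $M$.

Any two points $z,z'$ of such a cell are joined in it by a path of length at most $C(n,M)\|z-z'\|$. To see this, lift a path in $\Delta$ at constant relative height and then move vertically. Hence a function that is locally $L$-Lipschitz on the cell is $C(n,M)L$-Lipschitz on it.

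**Lemma 2 (Pawłucki [17]).** *There is $M$, depending only on $n$, with the following property. Every bounded open definable set $U\subseteq\mathbb{R}^n$ is the union of a nowhere dense set and finitely many sets, each of which is a regular $M$-cell after a permutation of the coordinates.*

Pawłucki proves this for o-minimal structures on any real closed field. Being such a decomposition is a first-order property of the parameters. The compactness theorem and definable choice therefore give the version for a definable family $\{U_a\}$: the cells form finitely many definable families, each with a fixed permutation and possibly with some empty members.

## 3 Finite suprema have bounded depth

In this section we show that any finite number of pieces can be glued at the cost of two levels. The first lemma is a homogeneous form of Barron's Fourier argument [3].

**Lemma 3.** *Let $\Theta\in C^\infty(\mathbb{R}^m)$ and $R>0$. There is $C=C(\Theta,R)$ such that, whenever $d,y_1,\dots,y_m$ are functions on $B$ with $|y_j|\le Rd$,*

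$$\|d\,\Theta(y/d)\|_{k+1,B}\le C\Big(\|d\|_{k,B}+\sum_j\|y_j\|_{k,B}\Big).$$

*Here $d\,\Theta(y/d)$ means $0$ where $d=0$.*

*Proof.* We may assume that $\Theta$ has compact support, since only its values on $[-R,R]^m$ matter. Fourier inversion gives $\Theta(z)=\int c_\omega(\langle\omega,z\rangle)\,d\omega$, where $c_\omega(\tau)=\mathrm{Re}(\hat\Theta(\omega)e^{i\tau})$ and $\hat\Theta$ decays rapidly. Put $T=R\sum_j|\omega_j|$. Taylor's formula at $-T$ yields

$$d\,c_\omega(\langle\omega,y\rangle/d)=c_\omega(-T)d+c_\omega'(-T)(\langle\omega,y\rangle+Td)+\int_{-T}^Tc_\omega''(s)(\langle\omega,y\rangle-sd)_+\,ds .$$

By Lemma 1, the right side has $\|\cdot\|_{k+1,B}$ at most $C(1+\|\omega\|)^2|\hat\Theta(\omega)|$ times the sum in the statement. Integrate over $\omega$. □

The next lemma plays the role that the mixing lemma of [19] plays for DC functions.

**Lemma 4.** *Let $F$, $F_1,\dots,F_N$ and $d_1,\dots,d_N$ be functions on $B$ such that $|F-F_i|\le d_i$ for all $i$ and $\min_id_i=0$ at every point. Then*

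$$\|F\|_{k+2,B}\le C_N\sum_{i}\big(\|F_i\|_{k,B}+\|d_i\|_{k,B}\big),$$

*where $C_N$ depends only on $N$.*

*Proof.* Fix a smooth $\chi:\mathbb{R}\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. At a fixed point of $B$, define for $r>0$

$$\chi_j(r)=\chi(d_j/r),\qquad S(r)=\sum_j\chi_j(r),\qquad \Psi(r)=\frac1{S(r)}\sum_j\chi_j(r)F_j .$$

Some $d_j$ vanishes, so $S\ge1$. For small $r$ only indices with $d_j=0$ contribute, and $\Psi(r)=F$. For large $r$ we have $\Psi(r)=\frac1N\sum_jF_j$. Moreover,

$$\Psi'(r)=\sum_i\chi_i'(r)\,\frac{\sum_j\chi_j(r)(F_i-F_j)}{S(r)^2}.$$

Terms with $d_i=0$ vanish. Integrate over $r$, substituting $s=d_i/r$ in each remaining term. This gives

$$F=\frac1N\sum_jF_j+\sum_{i:\,d_i>0}d_i\,\Theta\Big(\big(d_j/d_i\big)_j,\ \big((F_i-F_j)/d_i\big)_j\Big),\tag{3.1}$$

where

$$\Theta(p,q)=\int_1^2\chi'(s)\,\kappa\Big(\sum_j\chi(sp_j)\Big)\sum_j\chi(sp_j)q_j\,ds$$

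and $\kappa$ is a fixed smooth function with $\kappa(\tau)=\tau^{-2}$ for $\tau\ge1$.

The function $\Theta$ is smooth, and it does not depend on $(p_j,q_j)$ in the range $p_j\ge2$. If instead $d_j<2d_i$, then $|F_i-F_j|\le d_i+d_j\le3d_i$. Hence the $i$th term of (3.1) is unchanged when $d_j$ and $F_i-F_j$ are replaced by

$$\min\{d_j,2d_i\}=\tfrac12\big(d_j+2d_i-|d_j-2d_i|\big)\quad\text{and}\quad\tfrac12\big(|F_i-F_j+3d_i|-|F_i-F_j-3d_i|\big).$$

These functions cost one level and are bounded in absolute value by $3d_i$. Lemma 3 with $d=d_i$ costs one more level and completes the proof. □

**Theorem 1.** *For all functions $h_1,\dots,h_N$ on $B$,*

$$\|\max_ih_i\|_{k+3,B}\le C_N\sum_i\|h_i\|_{k,B}.$$

*In particular, a finite maximum of affine functions on $\mathbb{R}^n$ has depth at most $3$. A finite maximum of functions in $C^\infty(\mathbb{R}^n)$ has finite $\|\cdot\|_{4,B}$ for every bounded $B$.*

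*Proof.* Apply Lemma 4 at level $k+1$ with $F_i=h_i$ and $d_i=\sum_j(h_j-h_i)_+$. For the last assertion, Lemma 3 with $d=1$ and $y=x$ shows that smooth functions have finite $\|\cdot\|_{1,B}$. □

## 4 Definable functions have at most linear depth

In this section we prove the main upper bound. On each cell we choose a direction that sees a fixed fraction of the Hessian. The level sets of the derivative in that direction are then Lipschitz graphs, to which induction applies.

**Theorem 2.** *Let $\{F_a\}$ be a definable family of 1-Lipschitz functions on $\mathbb{R}^n$. Then*

$$\sup_a\|F_a\|_{3n-2}<\infty .$$

*In particular, every Lipschitz definable function on $\mathbb{R}^n$ has depth at most $3n-2$.*

*Proof.* We use induction on $n$. We write $F=F_a$, and all constants are independent of $a$.

Let $n=1$. Outside a uniformly bounded number of points, $F'$ exists and is monotone on each remaining interval. So its total variation is at most $C$, and

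$$F(x)=F(0)+bx+\tfrac12\int(|x-s|-|s|)\,dF'(s)$$

with $|b|\le1$. Lemma 1(iv) gives $\|F\|_1\le C$.

Now let $n\ge2$, and put $k=3(n-1)-2$. The functions $F_a(R\,\cdot)/R$ again form a definable family. By Lemma 1(iii), it therefore suffices to bound $\|F\|_{k+3,\mathbb B}$.

*Step 1: choice of cells.* For a nonzero symmetric matrix $H$, the set $\{e:e^THe\ne0\}$ is open and nonempty, so it contains a basis. By compactness there are bases $E_1,\dots,E_m$ and $\kappa>0$ such that every $H\neq0$ satisfies, for some $l$,

$$|e^THe|>\kappa\|H\|\quad\text{for all }e\in E_l .\tag{4.1}$$

The function $F$ is $C^2$ on a dense open definable subset of $\mathbb B$. Within this subset, let $U_l$ be the set where $H=\nabla^2F$ satisfies (4.1), and let $U_0$ be the interior of the set where $\nabla^2F=0$. These open sets have dense union.

Apply Lemma 2 to $U_0$, and to each $U_l$ in the coordinates given by $E_l$. We obtain a bounded number of cells whose closures cover $\mathbb B$. Only finitely many coordinate systems occur, so changing between them affects only the constants.

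Fix one cell $\Omega$ and write it in its own coordinates as in (2.1). Let $L$ be a uniform Lipschitz constant of $F$ in these coordinates. If $\Omega\subseteq U_0$, then $F$ is affine on $\Omega$. Otherwise the $t$-direction belongs to $E_l$, because Lemma 2 only permutes coordinates. Then (4.1) gives

$$F_{tt}\ne0,\qquad\|\nabla_xF_t\|\le C|F_{tt}|\quad\text{on }\Omega .\tag{4.2}$$

The functions $\beta_1,\beta_2$ are $C$-Lipschitz on $\Delta$. We replace them by their McShane extensions.

*Step 2: a function that measures distance to the cell.* Put

$$d_\Omega(x,t)=\operatorname{dist}(x,\Delta)+(\beta_1(x)-t)_++(t-\beta_2(x))_+ .$$

The induction hypothesis gives $\|d_\Omega\|_{k+1}\le C$, and $d_\Omega=0$ on $\overline\Omega$. Given $(x,t)$, choose a nearest point $x'\in\overline\Delta$ to $x$ and project $t$ onto $[\beta_1(x'),\beta_2(x')]$. The resulting point lies in $\overline\Omega$, which shows that

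$$\operatorname{dist}(\cdot,\Omega)\le Cd_\Omega .\tag{4.3}$$

*Step 3: representation on the cell.* We construct $F_\Omega$ on $\mathbb{R}^n$ with $F_\Omega=F$ on $\Omega$ and $\|F_\Omega\|_{k+1}\le C$. This is immediate if $F$ is affine on $\Omega$. Otherwise $F_{tt}$ has constant sign on the connected set $\Omega$. Replacing $F$ by $-F$ if necessary, we assume that it is positive.

For $x\in\Delta$ and $|s|\le L$, define

$$\xi_s(x)=\operatorname*{argmin}_{\beta_1(x)\le t\le\beta_2(x)}\{F(x,t)-st\}.$$

The minimizer is unique by strict convexity. It is therefore continuous in $x$, and it is definable in $(a,s,x)$.

Where $\beta_1<\xi_s<\beta_2$, we have $F_t(x,\xi_s(x))=s$. The implicit function theorem and (4.2) give $\|\nabla\xi_s\|\le C$ there. By o-minimality, every segment in $\Delta$ splits into finitely many points and intervals, on each of which $\xi_s=\beta_1$, or $\xi_s=\beta_2$, or $\beta_1<\xi_s<\beta_2$. Thus $\xi_s$ is locally $C$-Lipschitz, and hence $C$-Lipschitz on the cell $\Delta$.

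Extend $\xi_s$ by McShane's formula. The induction hypothesis, applied to the family with parameter $(a,s)$, gives $\|\xi_s\|_k\le C$. It also applies to $x\mapsto F(x,\beta_1(x))$.

For $(x,\tau)\in\Omega$, we have $\xi_s(x)<\tau$ if and only if $s<F_t(x,\tau)$. Hence

$$F_t(x,\tau)=-L+\int_{-L}^L\mathbf 1_{\{\xi_s(x)<\tau\}}\,ds .$$

Integrating in $\tau$ from $\beta_1(x)$ to $t$ shows that $F$ agrees on $\Omega$ with

$$F_\Omega(x,t):=F(x,\beta_1(x))-L\,(t-\beta_1(x))+\int_{-L}^L(t-\xi_s(x))_+\,ds .$$

By Lemma 1, $\|F_\Omega\|_{k+1}\le C$.

*Step 4: gluing.* The difference $F-F_\Omega$ is $C$-Lipschitz and vanishes on $\Omega$. By (4.3), $|F-F_\Omega|\le Cd_\Omega$. At each point of $\mathbb B$ some $d_\Omega$ vanishes. Lemma 4 at level $k+1$, applied to the pairs $(F_\Omega,Cd_\Omega)$, gives $\|F\|_{k+3,\mathbb B}\le C$. □

**Remark 1.** By McShane extension, a locally Lipschitz definable function has finite $\|\cdot\|_{3n-2,B}$ on every compact definable subset $B$ of its domain. This covers the function $g$ in (1.1) when $\psi$ and $\mathcal Y$ are definable and $g$ is finite on $\mathbb{R}^n$. The depth does not depend on the dimension of $\mathcal Y$.

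## 5 Lower bounds

In this section we show that neither the linear growth of the depth nor the assumption of definability can be removed.

### 5.1 A convex semialgebraic function of depth $n$

**Theorem 3.** *For every $n\ge2$ there is a Lipschitz convex semialgebraic $g:\mathbb{R}^n\to\mathbb{R}$ with*

$$\|g\|_n<\infty\qquad\text{and}\qquad\|g\|_{n-1,\mathbb B}=\infty .$$

*On $\mathbb B$, the function $g$ is a maximum of affine functions indexed by a compact semialgebraic set.*

The example has a kink along a hypersurface that stays away from all hyperplanes at $n-1$ different scales. Each passage to a finer scale makes one more level of any network nearly affine.

Let $\gamma(t)=(t,t^2,\dots,t^n)$. For a ball $B$, define the seminorm

$$\nu_k(h,B)=\inf\{\|h-\ell\|_{k,B}:\ell\text{ affine}\}.$$

Let $\delta=1/m$ with an integer $m\ge3$, and let $t$ be uniformly distributed on $\{\delta,2\delta,\dots,1\}$. Constants in this subsection do not depend on $\delta$.

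We use the following elementary estimate. For $a\ne0$, the set $\{s\in[0,1]:|b+\langle a,\gamma(s)\rangle|\le\tau\}$ consists of at most $n+1$ intervals, whose total length is at most

$$C(\tau/\|a\|)^{1/n}.\tag{5.1}$$

Indeed, a set of length $\lambda$ contains $n+1$ points at mutual distance at least $\lambda/(n+1)$. Lagrange interpolation at these points gives $\|a\|\le C\tau\lambda^{-n}$.

**Lemma 5.** *Let $\lambda>0$, let $B$ be a ball of radius at most $K\lambda$, and let $A$ be an invertible matrix with $\|A^{-1}\|\le K$. Suppose that $B_t\subseteq B$ are balls and that, for some $z$, every point of $B_t$ is within $K\delta\lambda$ of $z+\lambda A\gamma(t)$. Then every network $h$ of depth $k$ and weight at most $1$ satisfies*

$$\mathbb E_t\,\nu_{k+1}(|h|,B_t)\le C(n,K)\,\big(\nu_k(h,B)+\delta\big)^{1/n}.$$

*Proof.* Put $\nu=\nu_k(h,B)+\delta\le2$. Choose $\ell=\langle a,\cdot\rangle+b$ with $\|h-\ell\|_{k,B}\le\nu$ and $h=\ell$ at the center of $B$. Then $\|a\|\le3$, and $|h-\ell|\le K\lambda\nu$ on $B$.

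If $h$ has no zero in $B_t$, then $|h|=\pm h$ there, so $\nu_{k+1}(|h|,B_t)\le\nu$. In all cases,

$$\nu_{k+1}(|h|,B_t)\le\|h\|_{k,B}\le\|a\|+\nu .$$

We may thus assume $a\ne0$. A zero of $h$ in $B_t$ forces $|\ell(z+\lambda A\gamma(t))|\le4K\lambda\nu$. Since $\|A^Ta\|\ge\|a\|/K$, estimate (5.1) bounds the probability of this event by $C(\nu/\|a\|)^{1/n}+C\delta$. The expectation is therefore at most

$$\nu+C\|a\|^{1-1/n}\nu^{1/n}+C\delta\le C\nu^{1/n}.\qquad\square$$

*Proof of Theorem 3.* *Step 1: the example.* For integers $p\ge2$, put

$$\varphi_p(u,\varepsilon)=p(p-1)\int_0^1s^{p-2}(u-s\varepsilon)_+\,ds .$$

This function is Lipschitz, convex and semialgebraic on $\mathbb{R}^2$. It equals $\varepsilon(u/\varepsilon)^p$ when $\varepsilon>0$ and $0\le u\le\varepsilon$.

Let $\varepsilon_1\equiv1$. For $j\ge2$ let $\varepsilon_j(u_1)=\varphi_{n+j}(u_1,1)$, which equals $u_1^{n+j}$ on $[0,1]$. Define the Lipschitz map

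$$P(u)=\sum_{j=1}^nP_j(u),\qquad P_j(u)=u_je_j+\sum_{i>j}\varphi_{i-j+1}(u_j,\varepsilon_j(u_1))\,e_i .$$

It is triangular, and its inverse is given by

$$u_i(x)=x_i-\sum_{j<i}\varphi_{i-j+1}\big(u_j(x),\varepsilon_j(x_1)\big).\tag{5.2}$$

Set $F(x)=|u_n(x)|$. By Lemma 1 and induction, $\|u_i\|_{i-1}<\infty$. Hence $\|F\|_n<\infty$. We show next that $\|F\|_{n-1,\mathbb B}=\infty$.

*Step 2: nested random balls.* Let $t_1,\dots,t_{n-1}$ be independent copies of $t$, and put $\lambda_k=\delta^{n+k}/2$. Define

$$u^1=\delta(1+t_1)e_1,\qquad u^k=u^{k-1}+\lambda_k\Big(t_ke_k+\sum_{j<k}t_k^{\,n-k+1+j}e_j\Big)\quad(2\le k\le n-1),$$

and let $Z_k=P(u^k)$. The coordinates of $u^k$ after the $k$th vanish. Moreover, $u^k$ lies in the box

$$D=\{u:\ \delta\le u_1\le3\delta,\ \ 0\le u_j\le\delta^{n+j}\text{ for }j\ge2\}.$$

On $D$ we have $P_j(u)=\sum_{i\ge j}\varepsilon_j(u_j/\varepsilon_j)^{i-j+1}e_i$. Its first derivatives there are $O(1)$, and its second derivatives are $O(\delta^{-n-j})$.

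Fix $k\ge2$ and condition on $t_1,\dots,t_{k-1}$. Put $Q=\sum_{j<k}P_j$ and $\theta=\lambda_k/\varepsilon_k(u_1^{k-1})$, so that $3^{-2n}/2\le\theta\le1/2$. From $u^{k-1}$ to $u^k$, the value of $\varepsilon_k$ changes by a relative amount $O(\delta)$. The Taylor remainder of $Q$ is $O(\lambda_k^2\delta^{-n-k+1})=O(\delta\lambda_k)$. Therefore

$$\frac{Z_k-Z_{k-1}}{\lambda_k}=\sum_{j<k}t_k^{\,n-k+1+j}\,\partial_jQ(u^{k-1})+\sum_{i\ge k}t_k^{\,i-k+1}\theta^{i-k}e_i+O(\delta).$$

Each power $t_k,\dots,t_k^n$ occurs exactly once. The matrix with columns

$$\partial_1Q,\ \dots,\ \partial_{k-1}Q,\ e_k,\ \theta e_{k+1},\ \dots,\ \theta^{n-k}e_n$$

is lower triangular, with bounded entries and with diagonal bounded away from zero. After permuting its columns we obtain

$$Z_k=Z_{k-1}+\lambda_kA_k\gamma(t_k)+O(\delta\lambda_k),\qquad\|A_k^{-1}\|\le C,\tag{5.3}$$

where $A_k$ does not depend on $t_k$.

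Choose $K\ge1$ with $\|Z_k-Z_{k-1}\|\le K\lambda_k$ for all $k\geq 2$. Let $B_k$ be the closed ball with center $Z_k$ and radius $r_k=K\delta^{n+k+1}$. Then $B_k\subseteq B_{k-1}$, and $B_1\subseteq\mathbb B$ for small $\delta$.

*Step 3: networks become affine.* Let $\eta_k$ be the supremum of $\mathbb E\,\nu_k(h,B_k)$ over networks $h$ of depth $k$ and weight at most $1$.

We have $Z_1=\gamma(\delta(1+t_1))$. Let $\ell$ be affine with unit slope. By (5.1), it has a zero in $B_1$ with probability at most $Cr_1^{1/n}/\delta+C\delta\le C\delta^{2/n}$. If it has no zero there, then $\nu_1(|\ell|,B_1)=0$, and in any case $\nu_1(|\ell|,B_1)\le1$. Summing over the terms of a network gives $\eta_1\le C\delta^{2/n}$.

For $k\ge2$, write $h=h_0+\sum_i\sigma_i|h_i|$. The term $h_0$ contributes at most $w(h_0)\eta_{k-1}$. By (5.3), Lemma 5 applies conditionally to each $h_i/w(h_i)$; terms of weight zero are constant and can be ignored. Jensen's inequality then gives

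$$\eta_k\le C(\eta_{k-1}+\delta)^{1/n}.$$

It follows that $\eta_{n-1}\to0$ as $\delta\to0$.

*Step 4: the kink of $F$ survives.* With $Z=Z_{n-1}$ and $r=r_{n-1}$, define

$$\Lambda(h)=\mathbb E\,\frac{h(Z+re_n)+h(Z-re_n)-2h(Z)}{2r}.$$

The quotient vanishes on affine functions and is bounded by the Lipschitz constant on $B_{n-1}$. Hence $|\Lambda(h)|\le\eta_{n-1}w(h)$ for all networks of depth $n-1$. Since $\Lambda$ is a finite combination of point values, this bound passes to pointwise limits.

On the other hand, $u_n(Z)=0$, so (5.2) gives $F(Z+se_n)=|s|$ and $\Lambda(F)=1$. If $\|F\|_{n-1,\mathbb B}$ were finite, we would have $1\le\eta_{n-1}\|F\|_{n-1,\mathbb B}$ for all small $\delta$. This contradicts Step 3.

*Step 5: a convex example.* Say that $c$ *controls* $v$ if $c+v$ and $c-v$ are convex. Controls add under sums. Suppose that $\varphi$ is convex and $L$-Lipschitz on $\mathbb{R}^l$, and that $c$ controls $v_1,\dots,v_l$. Writing $\varphi$ as a supremum of affine functions shows that $\varphi(v)+lLc$ is convex. Hence $\varphi(v)+2lLc$ controls $\varphi(v)$.

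Applying this rule along (5.2) and then to $|u_n|$ gives a semialgebraic control $c$ of $F$ with $\|c\|_n<\infty$. Since $F=(F+c)-c$, one of the convex functions $F+c$ and $c$ has infinite $\|\cdot\|_{n-1,\mathbb B}$. Call it $g$. On $\mathbb B$ it is the maximum of $\langle v,x\rangle+b$ over the compact semialgebraic set

$$\mathcal Y=\{(v,b):\ v\in\partial g(z),\ b=g(z)-\langle v,z\rangle\text{ for some }\|z\|\le1\}.\qquad\square$$

### 5.2 Convexity does not imply finite depth

The next result shows that the conclusion of Theorem 2 does not follow from a DC decomposition. Its proof is a standard Rademacher complexity argument; compare [7].

**Proposition 1.** *For $n\ge5$, some Lipschitz convex function on $\mathbb{R}^n$ has $\|\cdot\|_k=\infty$ for every $k$.*

*Proof.* Let $Q=[0,1]^n$, and let $\mathcal K$ be the set of convex 1-Lipschitz functions on $Q$ that vanish at $0$. This set is convex and compact in the uniform norm, and its members extend to Lipschitz convex functions on $\mathbb{R}^n$.

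If the claim fails, the closed sets $\{f\in\mathcal K:\|f\|_{k,Q}\le k\}$ cover $\mathcal K$. By Baire's theorem, one of them contains $(1-\lambda)f_0+\lambda\mathcal K$ for some $f_0\in\mathcal K$ and $\lambda>0$. Hence $\|\cdot\|_{k,Q}$ is bounded on $\mathcal K$ for this $k$.

Divide $Q$ into $N=m^n$ equal cubes with centers $x_i$, and let $\sigma_i$ be independent uniform signs. Put

$$\Lambda_\sigma(h)=\frac1N\sum_i\sigma_i\big(h(x_i)-h(0)\big),\qquad R_j=\mathbb E\sup_h|\Lambda_\sigma(h)|,$$

where $h$ ranges over networks of depth $j$ and weight at most $1$. Then $R_0\le\sqrt{n/N}$.

On $Q$, and up to a constant, each such network of depth $j+1$ is an absolutely convex combination of functions $|h+b|$. Here $h$ has depth $j$ and weight at most $1$, $h(0)=0$, and $|b|\le\sqrt n$. The contraction inequality [11, Theorem 4.12] gives $R_{j+1}\le2R_j+3\sqrt{n/N}$. Thus $R_k\le Cm^{-n/2}$.

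Choose a smooth $\beta$ supported in $(-\frac12,\frac12)^n$ with $\beta(0)>0$ and $\|\nabla^2\beta\|\le1$. Put $b_\sigma(x)=m^{-2}\sum_i\sigma_i\beta(m(x-x_i))$. Both $\|x\|^2$ and $\|x\|^2+b_\sigma(x)$ are convex and $C$-Lipschitz on $Q$, so $\|b_\sigma\|_{k,Q}\le C$. Consequently,

$$\beta(0)m^{-2}=\mathbb E\,\Lambda_\sigma(b_\sigma)\le CR_k\le Cm^{-n/2}.$$

This fails for large $m$ when $n\ge5$. □

## 6 Consequences

In this section we pass estimates from networks to their limits.

### 6.1 Estimates for the absolute value extend to definable functions

**Corollary 1.** *Let $E$ be a vector space of real functions on a set, containing the constants, with a seminorm $\rho$ that vanishes on constants. Assume that*

*(a) for some $K\ge1$ and all $u\in E$, we have $|u|\in E$ and $\rho(|u|)\le K\rho(u)$;*

*(b) the set $\{u\in E:\rho(u)\le1\}$ is closed under pointwise limits of sequences.*

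*Then for every Lipschitz definable $F$ on $\mathbb{R}^n$ and all $u_1,\dots,u_n\in E$, the function $F(u_1,\dots,u_n)$ belongs to $E$, and*

$$\rho\big(F(u_1,\dots,u_n)\big)\le K^{3n-2}\,\|F\|_{3n-2}\Big(\sum_i\rho(u_i)^2\Big)^{1/2}.$$

*Proof.* By (a) and induction, a network $h$ of depth $k$ satisfies $\rho(h(u))\le K^kw(h)(\sum_i\rho(u_i)^2)^{1/2}$. Apply Theorem 2 and (b). □

**Remark 2.** The same argument applies to the Besov spaces $B^s_{p,q}(\mathbb{R}^d)$ with $1\le p<\infty$, $1\le q\le\infty$ and $0<s<1+1/p$. In this range, $\||u+b|-|b|\|_{B^s_{p,q}}\le K\|u\|_{B^s_{p,q}}$ uniformly in $b\in\mathbb{R}$ [4, 5].

Let $h_j\to F$ be the networks given by Theorem 2. The functions $h_j(u)-h_j(0)$ are then bounded in $B^s_{p,q}$, and they converge in $L^p$ by dominated convergence. Lower semicontinuity of the norm gives

$$\|F(u)-F(0)\|_{B^s_{p,q}}\le C\sum_i\|u_i\|_{B^s_{p,q}}$$

for every Lipschitz definable $F$. Examples are the ordered eigenvalues of a symmetric matrix and the components of the proximal map of a proper closed convex semialgebraic function.

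### 6.2 Reduction to DC problems with finite supremum

Consider minimizing $f-g$ over a convex set $X$, where $g=\max_i\psi_i$ with finitely many affine $\psi_i$. In the terminology of [12], a point $\bar x\in X$ is *$\epsilon$-approximately $(\alpha,\eta)$-D-stationary* if

$$f(\bar x)-g(\bar x)\le f(x)-\psi_i(x)+\frac1{2\alpha}\|x-\bar x\|^2+\epsilon\tag{6.1}$$

for all $x\in X$ and all $i$ with $\psi_i(\bar x)\ge g(\bar x)-\eta$.

**Corollary 2.** *Let $F$ be Lipschitz and definable on $\mathbb{R}^n$, and let $X$ be nonempty, compact and convex. There are $\Gamma>0$ and functions $f_j,g_j$, each a finite maximum of $\Gamma$-Lipschitz affine functions, such that the following statements hold.*

*(i) $f_j\to f$ and $g_j\to g$ locally uniformly, and $F=f-g$.*

*(ii) Fix $\alpha,\eta>0$ and let $\epsilon_j\to0$. If $x^j$ is $\epsilon_j$-approximately $(\alpha,\eta)$-D-stationary for $f_j-g_j$ on $X$, then every accumulation point $\bar x$ of $\{x^j\}$ is D-stationary for $F$ on $X$, that is, $F'(\bar x;x-\bar x)\ge0$ for all $x\in X$.*

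*Proof.* (i) By (1.2) and induction, a network of depth $k$ and weight $W$ is a difference of convex piecewise affine functions whose Lipschitz constants sum to at most $3^kW$. Apply this to the networks from Theorem 2, normalize by $g_j(0)=0$, and pass to a subsequence by the Arzelà–Ascoli theorem.

(ii) Let $x\in X$ satisfy $\|x-\bar x\|<\eta/(2\Gamma)$, and consider a subsequence with $x^j\to\bar x$. For large $j$, any piece $\psi_i$ of $g_j$ that is active at $x$ satisfies

$$\psi_i(x^j)\ge g_j(x^j)-2\Gamma\|x-x^j\|\ge g_j(x^j)-\eta .$$

Use this piece in (6.1) and pass to the limit. We obtain $F(\bar x)\le F(x)+\|x-\bar x\|^2/(2\alpha)$. By (i), $F$ is directionally differentiable, and the claim follows. □

## 7 Concluding remarks

In this paper we showed that sums, absolute values and limits of bounded weight generate every Lipschitz definable function on $\mathbb{R}^n$. The largest depth that is needed lies between $n$ and $3n-2$. Finite maxima of affine functions need at most three levels, so depth separates the finite and the infinite suprema in (1.1).

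Three questions remain open. The first is whether $n$ levels always suffice; in our proof, two of the three levels per dimension are spent on gluing. The second is to bound the weight explicitly in terms of $n$ and the degrees of the polynomials describing a semialgebraic function. The third is computational. The functions in Corollary 2 may have very many pieces, so that result does not by itself give the efficient algorithm sought in [12]. Methods that work directly on nested absolute values, in the spirit of the abs-normal form [6], may be able to use the representation without expanding it.

## References

[1] R. Arora, A. Basu, P. Mianjy, and A. Mukherjee. Understanding deep neural networks with rectified linear units. In *ICLR*, 2018.

[2] E. Bakaev, F. Brunck, C. Hertrich, J. Stade, and A. Yehudayoff. Better neural network expressivity: subdividing the simplex. Preprint, 2025.

[3] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory*, 39:930–945, 1993.

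[4] G. Bourdaud and M. E. D. Kateb. Fonctions qui opèrent sur les espaces de Besov. *Math. Ann.*, 303:653–675, 1995.

[5] G. Bourdaud and Y. Meyer. Fonctions qui opèrent sur les espaces de Sobolev. *J. Funct. Anal.*, 97:351–360, 1991.

[6] A. Griewank. On stable piecewise linearization and generalized algorithmic differentiation. *Optim. Methods Softw.*, 28:1139–1178, 2013.

[7] W. E and S. Wojtowytsch. On the Banach spaces associated with multi-layer ReLU networks: function representation, approximation theory and gradient descent dynamics. *CSIAM Trans. Appl. Math.*, 1:387–440, 2020.

[8] W. E and S. Wojtowytsch. Representation formulas and pointwise properties for Barron functions. *Calc. Var. Partial Differential Equations*, 61:46, 2022.

[9] P. Hartman. On functions representable as a difference of convex functions. *Pacific J. Math.*, 9:707–713, 1959.

[10] S. Kong and A. S. Lewis. The cost of nonconvexity in deterministic nonsmooth optimization. arXiv:2210.00652, 2022.

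[11] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[12] Z. Lu, Z. Zhou, and Z. Sun. Enhanced proximal DC algorithms for a class of structured nonsmooth DC minimization. Manuscript, 2017, revised 2018.

[13] M. Nouiehed, J.-S. Pang, and M. Razaviyayn. On the pervasiveness of difference-convexity in optimization and statistics. *Math. Program.*, 174:195–222, 2019.

[14] G. Ongie, R. Willett, D. Soudry, and N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. In *ICLR*, 2020.

[15] J.-S. Pang, M. Razaviyayn, and A. Alvarado. Computing B-stationary points of nonsmooth DC programs. *Math. Oper. Res.*, 42:95–118, 2017.

[16] S. Parkinson, G. Ongie, R. Willett, O. Shamir, and N. Srebro. Depth separation in norm-bounded infinite-width neural networks. In *COLT*, 2024.

[17] W. Pawłucki. Lipschitz cell decomposition in o-minimal structures I. *Illinois J. Math.*, 52:1045–1063, 2008.

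[18] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[19] L. Veselý and L. Zajíček. Delta-convex mappings between Banach spaces and applications. *Dissertationes Math.*, 289, 1989.
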